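\documentclass[hidelinks, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\dist}{dist}
\let\le\leqslant
\let\ge\geqslant

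\title{The price of protecting against shifts of unknown size and rarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Anchor regression and its CVaR extension protect against a set of shifts whose scale $\gamma$ and tail level $\alpha$ are fixed before deployment.
We ask how well one predictor can match their guarantees for all $(\alpha,\gamma)$ in a given compact set.
We work at the population level under the linear structural model.
The predictor sees $n\ge1$ unlabeled covariate vectors from the test environment and is compared with optimally tuned linear predictors that see the same data.
Assuming only finite second moments, we prove that in the least favorable model the best attainable ratio of worst-case risks is, up to universal constants,
$$D+n\big(\Gamma^{1/(n+1)}-1\big).$$
Here $\Gamma$ measures the range of the robustness sets and $D$ measures how far they are from being nested.
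The bound is attained by clipping a prediction into intervals around anchor regression fits.
For nested sets, the price falls from order $\sqrt\Gamma$ at $n=1$ to order $\log\Gamma$ at $n\approx\log\Gamma$, whereas linear predictors pay at least $\sqrt\Gamma/4$ for every $n$.
With sub-Gaussian noise, one test point suffices.
A single predictor then has training error within a factor $1+\varepsilon$ of least squares and loses only a logarithmic factor along a given path of growing $\gamma$ and shrinking $\alpha$.
This also holds for tail averages of environment-wise risks, and the leading constant is sharp for Gaussian noise.
\end{abstract}

\section{Introduction}

A model that is built to withstand distribution shift usually pays for it on ordinary data.
How much protection to buy depends on the shifts that will occur, and these are not known at training time.

Anchor regression \citep{rothenhausler2021} puts this choice into a penalty $\gamma$.
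\citet{londschien2026} observed that rare, large shifts force $\gamma$ to be large, and introduced a second parameter $\alpha$ to target them.
Write $\sigma^2(b)$ for the average within-environment variance of $Y-X^Tb$ and $\mu_e(b)$ for its mean in environment $e$.
CVaR anchor regression minimizes
$$
\sigma^2(b)+\gamma\cvar_\alpha\big(\mu_e(b)^2\big),
$$
and this objective is the worst-case risk over a set of shifts $C_{\alpha,\gamma}$.
Every pair $(\alpha,\gamma)$ has its own optimal coefficient, so the user still has to choose between accuracy on common environments and protection against rare or large shifts.

We determine how much of this trade-off is unavoidable.
Given a set $S$ of pairs $(\alpha,\gamma)$, we look for one measurable predictor whose worst-case risk over each $C_{\alpha,\gamma}$ is within a factor $\Lambda$ of the best linear predictor for that set.
We call the smallest $\Lambda$ that is attainable in every linear structural model the \emph{price} of $S$.
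All predictors may use the training distribution and $n\ge1$ unlabeled covariate vectors from the test environment, including the one at which they predict.
Ordinary prediction is the case $n=1$.

Theorem~\ref{thm:price} gives the price up to universal constants, for every compact $S$ and every $n$.
If $\gamma$ ranges over $[1,\Gamma]$ with $\alpha$ fixed, or $\alpha$ ranges over $[1/\Gamma,1]$ with $\gamma$ fixed, it reads as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Predictors & Noise & Order of the price\\
\hline
linear & Gaussian or finite variance & $\sqrt\Gamma$\\
arbitrary & finite variance & $1+n(\Gamma^{1/(n+1)}-1)$\\
arbitrary & Gaussian & $1+\log\Gamma$\\
\hline
\end{tabular}
\end{center}
With one test point and no tail assumption, the trade-off is thus real.
A second point improves $\Gamma^{1/2}$ to $\Gamma^{1/3}$, and $\log\Gamma$ points make finite-variance noise as benign as Gaussian noise.
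The reason is that a shift moves all test points, whereas a large noise value moves only one.
If both parameters are unknown, a further term appears that no amount of unlabeled data removes.
For $\alpha\in[\alpha_0,1]$ and $\gamma\in[1,\gamma_1]$, it is $\min\{\gamma_1,\alpha_0^{-1/2}\}$.

Theorem~\ref{thm:light} sharpens this for sub-Gaussian noise and $n=1$.
It also bounds the mean and the CVaR of the environment-wise risks, which are the quantities plotted against each other in the application of \citet{londschien2026}.
For Gaussian noise, one predictor has mean risk within a factor $1+\varepsilon$ of least squares and, for all $\alpha\in[\alpha_0,1]$, a $\cvar_\alpha$ within a factor $(2+\varepsilon)\log(1/\alpha)+C_\varepsilon$ of the best linear predictor for that $\alpha$.
The constant $2$ cannot be lowered.
A linear predictor with this mean risk can be forced to lose a factor of order $1/\alpha$.

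\textbf{Related work.}\quad
Clipping one estimator to a neighborhood of another is the limited translation rule of \citet{efron1971}.
\citet{bickel1983} and \citet{armstrong2023} study the cost of doing well at a point while bounding the maximal risk in Gaussian models.
\citet{lepskii1990} found the logarithmic price of adaptation in pointwise estimation, and \citet{goldenshluger1997} adapt by intersecting confidence intervals.
The closest work is \citet{cai2005}, who characterize adaptation for linear functionals over convex sets in Gaussian white noise.
They show that nested sets can cost a logarithm and that non-nested sets can cost a power.
We do not claim the logarithmic order for Gaussian noise and nested sets as new.
Our contributions are the price under finite variance for every $n$, its explicit dependence on an arbitrary set of pairs $(\alpha,\gamma)$, and the guarantee for tail averages over random, possibly heavy-tailed shifts.

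Our lower bounds use a variant of the constrained risk inequality of \citet{brown1996}.
Block averages are standard in heavy-tailed mean estimation \citep{devroye2016}, and the grid in Section~\ref{sec:light-construction} is a discretization used in interpolation theory \citep{brudnyi1991}.
\citet{chen2021} study unlabeled target data under structural models.
In parameter-free stochastic optimization, \citet{kreisler2026} also use clipping at inference time to turn a polynomial price of adaptivity into a logarithmic one.

\begin{example}\label{ex:1}
Let $X=A+H$ and $Y=X-H$, where $H\sim\CN(0,1)$ is hidden and independent of the anchor $A$.
Let $A=\pm\alpha^{-1/2}$ with probability $\alpha/2$ each and $A=0$ otherwise.
The predictor $bX$ has training error $b^2+(1-b)^2$, so least squares attains $1/2$.
Any $b$ with training error at most $5/8$ satisfies $b\le3/4$ and has risk at least $1/(16\alpha)$ on the rare environments.
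Now clip the least squares prediction $X/2$ into $[X-1,X+1]$.
The error is at most $|H|+1$, so the risk is at most $4$ for every value of $A$.
At $A=0$, a Gaussian integral gives a risk below $0.28$.
For $\alpha=0.001$, the clipped predictor has training error below $0.29$ and worst-case risk at most $4$, against more than $62$ for these linear predictors.
\end{example}

\section{Population formulation and simultaneous robustness}\label{sec:population}

Solving the structural equations of \citet[Section~2]{londschien2026} and dropping the hidden coordinates gives
\begin{equation}\label{eq:model}
(X^T,Y)^T=\delta+\xi\in\BR^{d+1},\qquad \BE[\xi]=0,\qquad \BE[\xi\delta^T]=0,
\end{equation}
where the shift $\delta$ is a linear function of the anchor and $\xi$ is the noise.
A \emph{model} is any such pair $(\delta,\xi)$ with finite second moments, in any dimension $d$.
The noise may be heteroscedastic. Its marginal covariance is $\Sigma$.
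Proofs are collected in Appendix~\ref{sec:proofs}.

Write $s=(\alpha,\gamma)\in(0,1]\times(0,\infty)$ and $\eta=\gamma/\alpha$, with the same primes and indices on all four symbols.
Let $\CQ_\alpha$ be the set of probability measures with density at most $1/\alpha$ relative to the training distribution.
Then $\cvar_\alpha(Z)=\sup_{\BQ\in\CQ_\alpha}\BE_\BQ[Z]=\alpha^{-1}\int_{1-\alpha}^1F_Z^{-1}(t)\,\dd t$.
For $u_b=(-b^T,1)^T$, put
$$
\sigma^2(b)=u_b^T\Sigma u_b,\qquad h_s^2(b)=\gamma\cvar_\alpha\big((u_b^T\delta)^2\big),\qquad
C_s=\bigcup_{\BQ\in\CQ_\alpha}\big\{v: vv^T\preceq\gamma\BE_\BQ[\delta\delta^T]\big\}.
$$
We have $\sup_{v\in C_s}|u_b^Tv|=h_s(b)$ \citep[Theorem~3]{londschien2026}.
For $Z\ge0$, $\cvar_\alpha(Z)$ is nonincreasing and $\alpha\cvar_\alpha(Z)$ is nondecreasing in $\alpha$. Hence
\begin{equation}\label{eq:inflation}
h_s^2(b)\le\iota(s,s')\,h_{s'}^2(b),\qquad\text{where}\quad \iota(s,s'):=\max\{\gamma/\gamma',\ \eta/\eta'\}.
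\end{equation}

\subsection{Test risks and the linear benchmark}
A test environment with shift $v$ produces $(X_i^T,Y_i)^T=v+\xi_i$ for $i=1,\dots,n$, where the $\xi_i$ are independent copies of $\xi$.
A predictor is a measurable function $f$ of $X_1,\dots,X_n$, and its risk is $r_f(v)=\BE[(Y_1-f(X_1,\dots,X_n))^2]$.
We consider its worst-case risk and its tail average,
$$
W_s(f):=\sup_{v\in C_s}r_f(v),\qquad T_s(f):=\cvar_\alpha\big(r_f(\sqrt\gamma\,\delta)\big).
$$
The two agree for linear predictors $f=\sum_ic_i^TX_i$, but not in general.
Let $b_\circ$ minimize $\sigma^2(b)$, let $\sigma_\circ=\sigma(b_\circ)$, and let $\bar X$ be the average of the $X_i$.

\begin{lemma}[Linear benchmark]\label{lem:linear}
The smallest value of $W_s$, and of $T_s$, among linear predictors is
$$
R_n(s):=\min_bL_{n,s}(b),\qquad L_{n,s}(b):=\sigma_\circ^2+\frac{\sigma^2(b)-\sigma_\circ^2}{n}+h_s^2(b).
$$
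It is attained by $b_\circ^TX_1+(b-b_\circ)^T\bar X$, where $b$ is a CVaR anchor regression coefficient with parameters $(\alpha,n\gamma)$.
\end{lemma}
This predictor has the within--between form of \citet{mundlak1978}.
For $n=1$ it is CVaR anchor regression itself, and we write $L_s$ and $R(s)$.
By \eqref{eq:inflation}, $R_n$ is continuous and is either positive everywhere or zero everywhere. We only consider models in which it is positive.
Comparing with linear predictors loses little.
For nondegenerate Gaussian noise, they are minimax over each single set $C_s$ up to a universal constant \citep{donoho1994}.

\subsection{Clipped anchor regression}
\begin{definition}[Successive clipping]\label{def:clip}
Let $z_0\in\BR$ and let $I_1,\dots,I_J$ be nonempty compact intervals.
For $j\ge1$, let $z_j$ be the point of $I_j$ closest to $z_{j-1}$.
We call $z_J$ the result of clipping $z_0$ into $I_1,\dots,I_J$.
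\end{definition}
\emph{Clipped anchor regression} starts from an accurate fit and clips its prediction into intervals around more robust fits.
Section~\ref{sec:computation} specifies the intervals.
The analysis rests on the following fact.
To do as well as one fit, we may ignore all earlier fits, and later fits matter only when their intervals miss the target.

\begin{lemma}\label{lem:clip}
Set $I_0=\{z_0\}$. For every $y\in\BR$ and $0\le m\le J$,
$$(z_J-y)^2\le\sup_{z\in I_m}(z-y)^2+\sum_{j>m}\dist(y,I_j)^2.$$
\end{lemma}

\subsection{The price under finite second moments}
For a nonempty compact set $S\subset(0,1]\times(0,\infty)$, define the price
$$
\Lambda_n(S):=\sup_{\text{models}}\ \inf_f\ \sup_{s\in S}\frac{W_s(f)}{R_n(s)},
$$
and two numbers that depend only on $S$,
$$
\Gamma:=\max_{s,s'\in S}\iota(s,s'),\qquad D:=\max_{s,s'\in S}\min\{\iota(s,s'),\iota(s',s)\}.
$$
We have $1\le D\le\Gamma$.
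If $\iota(s,s')\le1$, then $C_s\subseteq C_{s'}$ \citep[Proposition~4]{londschien2026}.
The robustness sets are therefore nested when $D=1$.

\begin{theorem}[Price of simultaneous robustness]\label{thm:price}
There is a universal constant $C$ such that the following holds for every nonempty compact $S$ and every $n\ge1$.
\begin{enumerate}[(i)]
\item With $\Psi:=n(\Gamma^{1/(n+1)}-1)$,
$$\tfrac1{35}(D+\Psi)\le\Lambda_n(S)\le C(D+\Psi).$$
\item If only models with Gaussian, possibly degenerate, $\xi$ are allowed, the price lies between $\frac1{18}(D+\log\Gamma)$ and $C(D+\log\Gamma)$.
\item If only linear predictors are allowed, the price is at least $\sqrt\Gamma/4$, even for Gaussian noise.
\end{enumerate}
The upper bounds are attained by clipped anchor regression, which uses the model only through $\Sigma$ and the law of $\delta$.
The lower bounds hold already for $d=1$ and for predictors that know the whole model.
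\end{theorem}

For $n+1\ge\log\Gamma$, we have $\frac12\log\Gamma\le\Psi\le2\log\Gamma$, so (i) and (ii) have the same order.
For the two sets in the table of the introduction, (iii) is sharp.
By \eqref{eq:inflation}, the linear predictor tuned to the geometric midpoint of the range pays at most $\sqrt\Gamma$.

The two terms in (i) have different causes.
The term $\Psi$ is the cost of telling a shift from noise.
The term $D$ arises because a rare shift and an inflated common shift can move $X$ in the same way and $Y$ in opposite ways.
For $S=[\alpha_0,1]\times[1,\gamma_1]$, we get $\Gamma=\gamma_1/\alpha_0$ and
$$D=\max_{1\le g\le\gamma_1}\min\{g,1/(\alpha_0g)\}=\min\{\gamma_1,\alpha_0^{-1/2}\}.$$
With enough test points, either parameter can thus be left open at a logarithmic price, but not both.

\subsection{Light tails and accuracy on common environments}
Now let $n=1$ and assume that, for some $K\ge1$,
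\begin{equation}\label{eq:subgaussian}
\BP\big(|u_b^T\xi|>t\sigma(b)\big)\le2e^{-t^2/(2K^2)}\qquad\text{for all } b \text{ and } t\ge0.
\end{equation}
Gaussian noise satisfies this with $K=1$.
Heteroscedastic Gaussian noise satisfies it if every environment has noise covariance at most $K^2\Sigma$.
The shifts still need only finite second moments.

Write $s\preceq s'$ if $\gamma\le\gamma'$ and $\alpha\ge\alpha'$.
A \emph{path} is a nonempty compact set that is totally ordered by $\preceq$. We denote its first element by $s_0$.

\begin{theorem}[Robustness at nearly full accuracy]\label{thm:light}
Assume \eqref{eq:subgaussian}. Let $S$ be a path and $\varepsilon\in(0,1]$.
There is a constant $C_{\varepsilon,K}$, depending only on $\varepsilon$ and $K$, such that the predictor $f$ of Section~\ref{sec:light-construction} satisfies
$$
\CR_{s_0}(f)\le(1+\varepsilon)R(s_0)\qquad\text{and}\qquad
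\CR_s(f)\le\Big((2+\varepsilon)K^2\log\frac{R(s)}{R(s_0)}+C_{\varepsilon,K}\Big)R(s)
$$
for all $s\in S$ and for both $\CR=W$ and $\CR=T$.
If $s_0=(1,1)$, its mean squared error under the training distribution \eqref{eq:model} is at most $1+\varepsilon$ times that of least squares.
\end{theorem}

The ratio $R(s)/R(s_0)$ is at most $\eta/\eta_0$.
It stays bounded as $\gamma\to\infty$ if $u_b^T\delta=0$ almost surely for some $b$, as is the case for valid instruments.
The next result shows that the constant $2$ is sharp and that nonlinearity is needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $n=1$, $s_0\preceq s_1$, $\Gamma=\eta_1/\eta_0$, and $\CR\in\{W,T\}$.
\begin{enumerate}[(i)]
\item There is a model with Gaussian noise in which every predictor satisfies
$$\max_{i=0,1}\CR_{s_i}(f)/R(s_i)\ge(2-o(1))\log\Gamma.$$
The $o(1)$ term depends only on $\Gamma$ and vanishes as $\Gamma\to\infty$.
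\item There is a model with Gaussian noise and $R(s_1)\le9R(s_0)$ in which every linear predictor with $\CR_{s_0}(f)\le2R(s_0)$ has $\CR_{s_1}(f)\ge\Gamma R(s_1)/32$.
\end{enumerate}
\end{proposition}
In the model of (ii), clipping loses only a constant factor, however large $\Gamma$ is.

\section{Computation and practical considerations}\label{sec:computation}
Both predictors below combine $O(1+\log\Gamma)$ CVaR anchor regression fits, each of which solves a convex problem.

\subsection{The predictor for finite variance}\label{sec:heavy-construction}
Let $k=\min\{n,\max\{1,\lceil\log\Gamma\rceil\}\}$, $G=\Gamma^{1/(k+1)}$, and $\ell=\lfloor k/(4G)\rfloor$.
Let $R_0=\min_SR_n$, and let $b_0$ attain this value for some element of $S$.
Put $t_j=2^{j-1}R_0$ for $j=1,\dots,J$, where $J$ is the first index with $t_J\ge R_0\Gamma/G$.

Among the $s\in S$ with $R_n(s)\le t_j$, take one with the largest $\gamma$ and one with the largest $\eta$.
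By the definition of $D$, we can name them $s_j$ and $s_j'$ in such a way that $\iota(s_j',s_j)\le D$.
Let $b_j$ minimize $L_{n,s_j}$.

Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ test points.
Let $Z_{j,(1)}\le\dots\le Z_{j,(k)}$ be the ordered block averages of $(b_j-b_\circ)^TX_i$, and set
$$
I_j=\big[Z_{j,(\ell+1)}-w_j,\ Z_{j,(k-\ell)}+w_j\big],\qquad w_j=\sqrt{Dt_j}+\sqrt{8kGt_j}.
$$
Finally, let $z_0=(b_0-b_\circ)^T\bar X$ and $I_{J+1}=[z_0-\sqrt{\Gamma R_0},\,z_0+\sqrt{\Gamma R_0}]$.
Clip $z_0$ into $I_1,\dots,I_{J+1}$ and add $b_\circ^TX_1$ to the result.

An interval $I_j$ with $j\le J$ excludes a value only when all but $\ell$ blocks speak against it.
For large $G$, this means nearly all of them.

\subsection{The predictor for light tails}\label{sec:light-construction}
Let $\rho=1+\varepsilon/8$, $q=18K^2/\varepsilon$, and $\varphi(s)=\eta/R(s)$.
Given $s_j$, let $s_{j+1}'$ be the first point of the path with $\varphi(s'_{j+1})\ge q\varphi(s_j)$, and stop if there is none.
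Let $s_{j+1}$ be the last point with $R(s_{j+1})\le\rho R(s'_{j+1})$.
This gives $s_0,\dots,s_J$. Let $b_j$ minimize $L_{s_j}$, write $R_j=R(s_j)$, and for $j\ge1$ set
$$
I_j=[b_j^Tx-w_j,\ b_j^Tx+w_j],\qquad w_j=h_{s_j}(b_j)+a_j\sigma(b_j),\qquad a_j^2=2K^2\log(qj^2R_j/R_0).
$$
The prediction $f(x)$ is the result of clipping $b_0^Tx$ into $I_1,\dots,I_J$.

\subsection{Estimated inputs}
Suppose there are finitely many training environments, with shifts $\delta_e$ and known weights.
\begin{proposition}\label{prop:estimated}
In the setting of Theorem~\ref{thm:light}, let $\hat\Sigma$ and $\hat\delta_e$ be estimates from the training data such that
$$
(1+\varepsilon)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma,\qquad
(\hat\delta_e-\delta_e)(\hat\delta_e-\delta_e)^T\preceq\beta\Sigma\ \text{ for all } e,
$$
where $\gamma\beta\le\varepsilon^2/3$ on $S$. Build the predictor with $\sigma^2$ and $h_s^2$ replaced by
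$$
\bar\sigma^2(b)=(1+\varepsilon)u_b^T\hat\Sigma u_b,\qquad
\bar h_s^2(b)=\gamma\big[(1+\varepsilon)\cvar_\alpha\big((u_b^T\hat\delta_e)^2\big)+(1+1/\varepsilon)\beta\bar\sigma^2(b)\big].
$$
Then, given the training data, the bounds of Theorem~\ref{thm:light} hold with an extra factor $(1+\varepsilon)^3$ and a larger $C_{\varepsilon,K}$.
\end{proposition}
The fits involved are ordinary plug-in fits with a slightly reduced penalty.
For invertible $\Sigma$ and fixed $\beta>0$, the environment means and the pooled within-environment covariance meet the two matrix conditions with probability tending to one as all environments grow.

\section{Nonlinear models}
For $\gamma=1$, the bound on tail averages needs neither linear fits nor a structural model.
Let $e$ be a random environment and let $\CG$ be any class of predictors with square-integrable residuals.
For $g\in\CG$, put $\mu_e(g)=\BE[Y-g(X)\mid e]$, $N_g=Y-g(X)-\mu_e(g)$, and $\sigma^2(g)=\BE[N_g^2]$.

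\begin{corollary}\label{cor:nonlinear}
Let $K\ge1$ and $\varepsilon,\alpha_0\in(0,1]$.
Suppose that $\BP(|N_g|>t\sigma(g)\mid e)\le2e^{-t^2/(2K^2)}$ for all $g\in\CG$ and $t\ge0$.
Suppose also that $R(\alpha):=\min_{g\in\CG}\{\sigma^2(g)+\cvar_\alpha(\mu_e(g)^2)\}$ is attained and positive on $[\alpha_0,1]$.
Clipping the minimizers as in Section~\ref{sec:light-construction} gives a predictor $f$ with $\BE[(Y-f(X))^2]\le(1+\varepsilon)\min_{g\in\CG}\BE[(Y-g(X))^2]$ and, for all $\alpha\in[\alpha_0,1]$,
$$
\cvar_\alpha\big(\BE[(Y-f(X))^2\mid e]\big)\le\big((2+\varepsilon)K^2\log(1/\alpha)+C_{\varepsilon,K}\big)R(\alpha).
$$
\end{corollary}
Here each environment is evaluated with its own noise law.

\section{Discussion and future work}

\subsection{Choosing the parameters}
\citet{londschien2026} reports gains from lowering $\alpha$ and $\gamma$ together.
If $\gamma/\alpha$ grows in the process, the old and new pairs form a set with $D>1$.
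By Theorem~\ref{thm:price}, the choice between such pairs cannot in general be left to the test covariates. It expresses a belief about which shifts will occur.
The position along a path can be left to the test covariates, provided the noise is light-tailed or about $\log\Gamma$ test points are available.

\subsection{Limitations}
The price is a worst case over models, and a given model may be easier.
The constants in the upper bounds are large, and we have not evaluated the predictors on data.
Theorem~\ref{thm:price} concerns the worst-case risk with a known training distribution.
We have not determined the price for tail averages over a general set $S$, or the price when the training environments are themselves few and small.

\section*{Declaration of AI use}
This manuscript, including its statements and proofs, was written by an AI system.

\appendix
\section{Proofs}\label{sec:proofs}

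\subsection{Proofs of Lemmas \ref{lem:linear} and \ref{lem:clip}}
Write $u_\circ=u_{b_\circ}$ and let $\xi_X$ be the first $d$ coordinates of $\xi$.
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By the normal equations, $u_\circ^T\xi$ is uncorrelated with $\xi_X$.
Thus $\Var((b-b_\circ)^T\xi_X)=\sigma^2(b)-\sigma_\circ^2$.
Write a linear predictor as $f=b_\circ^TX_1+\sum_ic_i^TX_i$ and put $b=b_\circ+\sum_ic_i$. Then
$$Y_1-f=u_b^Tv+u_\circ^T\xi_1-\sum_ic_i^T\xi_{X,i},$$
so $r_f(v)=(u_b^Tv)^2+\sigma_\circ^2+\sum_i\Var(c_i^T\xi_X)$.
Both $W_s$ and $T_s$ replace the first term by $h_s^2(b)$.
For fixed $b$, convexity shows that the sum is smallest at $c_i=(b-b_\circ)/n$, which gives $L_{n,s}(b)$.
Up to an additive constant, $nL_{n,s}$ equals $\sigma^2+nh_s^2$, the CVaR anchor objective for $(\alpha,n\gamma)$.
This is a squared seminorm of $u_b$, and a seminorm attains its minimum on a finite-dimensional affine space.
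\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
We claim that $|z_j-y|\le\max\{|z_{j-1}-y|,\dist(y,I_j)\}$.
This is clear if $z_{j-1}\in I_j$.
Otherwise we may assume by symmetry that $z_{j-1}<z_j=\min I_j$.
If $y\ge z_j$, then $|z_j-y|\le|z_{j-1}-y|$. If $y<z_j$, then $|z_j-y|=\dist(y,I_j)$.
Now iterate the claim over $j>m$ and use $z_m\in I_m$.
\end{proof}

We also record that if $\BP(|N|>t\sigma)\le2e^{-t^2/(2K^2)}$ for all $t\ge0$, then for $a\ge0$,
\begin{equation}\label{eq:overshoot}
\BE\big[(|N|-a\sigma)_+^2\big]\le\sigma^2\int_0^\infty4te^{-(a+t)^2/(2K^2)}\,\dd t\le4K^2\sigma^2e^{-a^2/(2K^2)}.
\end{equation}

\subsection{Upper bounds in Theorem \ref{thm:price}}
We first bound the size and the miss distance of a trimmed range.
\begin{lemma}\label{lem:range}
Let $N_1,\dots,N_k$ be independent with $\BE[N_i^2]\le\nu^2$, where $\nu>0$.
For $G\ge1$, let $a=2\sqrt G$, $\ell=\lfloor k/a^2\rfloor$, and $U=[N_{(\ell+1)}-a\nu,\ N_{(k-\ell)}+a\nu]$. Then
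$$\BE\Big[\sup_{z\in U}z^2\Big]\le16G\nu^2,\qquad \BE\big[\dist(0,U)^2\big]\le4G^{1-k}\nu^2.$$
\end{lemma}
\begin{proof}
As $\ell\le k/4$, we have $\ell+1\le k-\ell$, so $U$ is nonempty.
Let $M$ be the $(\ell+1)$-th largest of the $|N_i|$.
Then $\sup_{z\in U}|z|\le M+a\nu$ and $(\ell+1)M^2\le\sum_iN_i^2$.
Hence $\BE[M^2]\le k\nu^2/(\ell+1)\le a^2\nu^2$, and the first bound follows.

If $0\notin U$, then $|N_i|\ge a\nu+\dist(0,U)$ for all $i$ in some set $B$ of $k-\ell$ indices. Therefore
$$\dist(0,U)^2\le\sum_{|B|=k-\ell}N_{\min B}^2\prod_{i\in B\setminus\{\min B\}}1\{|N_i|>a\nu\}.$$
By independence and Markov's inequality, the expectation is at most $2^k\nu^2a^{-2(k-\ell-1)}$.
Since $x^{1/x}\le2$ for $x>0$, we have $a^{2\ell}\le(a^2)^{k/a^2}\le2^k$.
The expectation is thus at most $\nu^2a^2(4/a^2)^k=4G^{1-k}\nu^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We use the notation of Section~\ref{sec:heavy-construction} and put $\omega=kG$.

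\emph{The fits.}
Let $s\in S$ satisfy $R_n(s)\le t_j$.
Then $\gamma\le\max\{\gamma_j,\gamma_j'\}\le D\gamma_j$ and likewise $\eta\le D\eta_j$.
By \eqref{eq:inflation} and $L_{n,s_j}(b_j)\le t_j$,
\begin{equation}\label{eq:fits}
h_s^2(b_j)\le Dt_j,\qquad \sigma^2(b_j)-\sigma_\circ^2\le nt_j.
\end{equation}
In the same way, $h_s^2(b_0)\le\Gamma R_0$ for all $s\in S$, and $\sigma^2(b_0)-\sigma_\circ^2\le nR_0$.
As $\Gamma/G\ge1$, we also have $\sum_{j=1}^Jt_j\le2t_J\le4R_0\Gamma/G$.

\emph{The intervals.}
Fix $s\in S$ and $v\in C_s$.
Let $\tau=u_\circ^Tv$ and let $\hat\tau$ be the clipped value, so that $Y_1-f=u_\circ^T\xi_1+\tau-\hat\tau$. For every $j$,
$$(b_j-b_\circ)^TX_i=\tau-u_{b_j}^Tv+(b_j-b_\circ)^T\xi_{X,i}.$$
Let $1\le j\le J$. By \eqref{eq:fits} and $\lfloor n/k\rfloor\ge n/(2k)$, the block averages of the last term have second moment at most $\nu^2=2kt_j$.
Let $U_j$ be the interval that Lemma~\ref{lem:range} builds from them.
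Then $I_j$ is the interval $\tau-u_{b_j}^Tv+U_j$, widened by $\sqrt{Dt_j}$ on each side.
Since $G^{-k}=G/\Gamma$,
\begin{equation}\label{eq:U}
\BE\Big[\sup_{z\in U_j}z^2\Big]\le32\omega t_j,\qquad \BE\big[\dist(0,U_j)^2\big]\le8\omega t_jG/\Gamma.
\end{equation}
For the last interval, write $z_0=\tau-u_{b_0}^Tv+\bar N$, where $|u_{b_0}^Tv|\le\sqrt{\Gamma R_0}$ and $\BE[\bar N^2]\le R_0$. This gives
\begin{equation}\label{eq:last}
\BE\Big[\sup_{z\in I_{J+1}}(z-\tau)^2\Big]\le9\Gamma R_0,\qquad\BE\big[\dist(\tau,I_{J+1})^2\big]\le R_0.
\end{equation}

\emph{The risk.}
If $R_n(s)>t_J$, then $\Gamma R_0\le GR_n(s)$.
As $\hat\tau\in I_{J+1}$ and $G\le\omega$, \eqref{eq:last} yields $\BE[(\hat\tau-\tau)^2]\le9\omega R_n(s)$.

Otherwise, let $m\ge1$ be the first index with $R_n(s)\le t_m$, so that $t_m\le2R_n(s)$.
For $m\le j\le J$, \eqref{eq:fits} gives $|u_{b_j}^Tv|\le\sqrt{Dt_j}$.
Hence $\dist(\tau,I_j)\le\dist(0,U_j)$ for these $j$, and $\sup_{z\in I_m}|z-\tau|\le2\sqrt{Dt_m}+\sup_{z\in U_m}|z|$.
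Lemma~\ref{lem:clip}, \eqref{eq:U}, and \eqref{eq:last} give
$$
\BE[(\hat\tau-\tau)^2]\le8Dt_m+64\omega t_m+32\omega R_0+R_0\le161(D+\omega)R_n(s).
$$
Since $\sigma_\circ^2\le R_n(s)$, we get $W_s(f)\le324(D+\omega)R_n(s)$ in both cases.

It remains to bound $\omega$. Note that $\Psi\ge\frac{n}{n+1}\log\Gamma\ge\frac12\log\Gamma$, so $k\le1+\log\Gamma\le1+2\Psi$.
If $k=n$, then $\omega=k+\Psi\le1+3\Psi$.
If $k<n$, then $k\ge\log\Gamma$, so $G\le e$ and $\omega\le e(1+2\Psi)$.
As $D\ge1$, this proves the upper bound in (i).

\emph{Gaussian noise.}
Repeat the construction with $G=1$, and for $j\le J$ let $I_j$ have center $(b_j-b_\circ)^T\bar X$ and radius $\sqrt{Dt_j}+\sqrt{2t_j\log\Gamma}$.
Now $U_j$ has radius $\sqrt{2t_j\log\Gamma}$, and its center is a centered Gaussian variable with variance at most $t_j$.
Put $\omega=1+\log\Gamma$.
The first bound in \eqref{eq:U} is immediate, and the second follows from \eqref{eq:overshoot}.
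The risk calculation is unchanged and gives the upper bound in (ii).
\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:price}}
In all models constructed for lower bounds, $\xi$ is independent of $\delta$.
We use the following form of the constrained risk inequality.
Suppose that under two shifts the covariates have laws $P_0,P_1$, the response equals the constants $y_0,y_1$, and $f$ has risks $r_0,r_1$.
If $\dd P_1/\dd P_0\le M$ on an event $F$, the triangle inequality in $L^2(P_1)$ gives
\begin{equation}\label{eq:twopoint}
|y_1-y_0|\sqrt{P_1(F)}\le\|(f-y_1)1_F\|_{L^2(P_1)}+\|(f-y_0)1_F\|_{L^2(P_1)}\le\sqrt{r_1}+\sqrt{Mr_0}.
\end{equation}

\begin{proof}[Proof of the lower bounds]
In each model below, let $f$ be any predictor with $W_s(f)\le\Lambda R_n(s)$ on $S$.

\emph{The term $D$.}
The model $\delta=0$, $\xi=(0,\zeta)$ with $\zeta\sim\CN(0,1)$ forces $\Lambda\ge1$.
So assume $D>1$.
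Then there are $s,s'\in S$ with $\gamma/\gamma'\ge D$ and $\eta'/\eta\ge D$.
Let $p=\min\{\alpha,\alpha',1/2\}$ and
$$
\delta=\begin{cases}(1,-1)/\sqrt\gamma&\text{with probability }1-p,\\ (1,1)/\sqrt{p\eta'}&\text{with probability }p,\end{cases}
\qquad \xi=(0,\zeta),\quad\zeta\sim\CN(0,1/D).
$$
We have $h_s^2(-1)=4\eta/\eta'$ and $h_{s'}^2(1)\le4\gamma'/\gamma$.
Thus $R_n(s)$ and $R_n(s')$ are at most $5/D$.
Taking $\BQ$ to be the training distribution shows that $v=(1,-1)/\sqrt2\in C_s$.
Taking $\BQ$ with mass $p/\alpha'$ on the rare value shows that $v'=(1,1)/\sqrt2\in C_{s'}$.
All covariates equal $1/\sqrt2$ under both shifts, while the mean responses differ by $\sqrt2$.
Hence $1\le r_f(v)+r_f(v')\le10\Lambda/D$, that is, $\Lambda\ge D/10$.

\emph{A model for the remaining terms.}
Assume $\Gamma>1$, as otherwise nothing is left to prove.
Take $s,s'\in S$ with $\iota(s',s)=\Gamma$.
Let $p=1$ if $\gamma'/\gamma=\Gamma$, and $p=\min\{\alpha,\alpha'\}$ otherwise.
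Let $\delta=(c,c)$ with probability $p$ and $\delta=0$ otherwise.
Then $h_s^2(b)=\gamma\min\{1,p/\alpha\}c^2(1-b)^2$, and similarly for $s'$.
Given $\lambda>0$, we can therefore choose $c$ such that
$$h_{s'}^2(b)=\lambda^2(1-b)^2,\qquad h_s^2(b)=\lambda^2(1-b)^2/\Gamma.$$
The set $C_{s'}$ is the segment with endpoints $\pm(\lambda,\lambda)$, and $0\in C_s$.
Let $\xi=(Z,0)$ for a centered variable $Z$.
The choices $b=1$ and $b=0$ give $R_n(s')\le\Var(Z)/n$ and $R_n(s)\le\lambda^2/\Gamma$.
Applying \eqref{eq:twopoint} to the shifts $0$ and $(\lambda,\lambda)$ yields
\begin{equation}\label{eq:lower}
\sqrt{P_1(F)}\le\sqrt\Lambda\,\Big(\sqrt{\Var(Z)/(n\lambda^2)}+\sqrt{M/\Gamma}\Big).
\end{equation}

\emph{Gaussian noise.}
Take $Z\sim\CN(0,1)$ and $n\lambda^2=\log\Gamma$.
Under $P_1$, the likelihood ratio has median $M=e^{n\lambda^2/2}=\sqrt\Gamma$, so we may take $P_1(F)=1/2$.
As $\log\Gamma\le\sqrt\Gamma$, \eqref{eq:lower} gives $\Lambda\ge(\log\Gamma)/8$.
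The Gaussian price is thus at least $\max\{D/10,(\log\Gamma)/8\}\ge(D+\log\Gamma)/18$.

\emph{Finite variance.}
Let $g=\Gamma^{1/(n+1)}$.
If $g<4$, then $g-1\le3\log g$, so $\Psi\le3\log\Gamma$ and the Gaussian model gives $\Lambda\ge\Psi/24$.
If $g\ge4$, take $\lambda=1$ and $\BP(Z=z)\propto\theta^{|z|}$ on the integers, with $\theta=2/g\le1/2$.
Then $\Var(Z)=2\theta/(1-\theta)^2\le16/g$.
The likelihood ratio is everywhere at most $M=\theta^{-n}$, and $M/\Gamma=2^{-n}/g\le1/(ng)$.
Now \eqref{eq:lower} gives $1\le5\sqrt{\Lambda/(ng)}$, so $\Lambda\ge\Psi/25$.
Hence $\Lambda_n(S)\ge\max\{D/10,\Psi/25\}\ge(D+\Psi)/35$.

\emph{Linear predictors.}
Take $Z\sim\CN(0,1)$ and $n\lambda^2=\sqrt\Gamma$.
A linear predictor whose coefficients sum to $b$ has $r_f(0)\ge b^2/n$ and $r_f(\lambda,\lambda)\ge\lambda^2(1-b)^2$.
Thus $\Lambda\ge\sqrt\Gamma\max\{b^2,(1-b)^2\}\ge\sqrt\Gamma/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:light}}
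Call a shift $v$ \emph{admissible for $s$} if it is a fixed point of $C_s$, or if $v=\sqrt\gamma\,\delta$ with $\delta$ drawn from some $\BQ\in\CQ_\alpha$ independently of $\xi$.
Then $W_s$ and $T_s$ are the suprema of the risk over the two kinds of admissible shifts.
Shifts of the second kind can leave every robustness set on the path.
The next lemma bounds their overshoot in a fixed direction.

\begin{lemma}\label{lem:shift}
If $v$ is admissible for $s$ and $s\preceq s'$, then $\BE[(|u_b^Tv|-h_{s'}(b))_+^2]\le(\eta/\eta')h_{s'}^2(b)$ for every $b$.
\end{lemma}
\begin{proof}
For fixed $v\in C_s$, the left side vanishes by \eqref{eq:inflation}.
Otherwise let $Z=\gamma'(u_b^T\delta)^2$ and $h=h_{s'}(b)$, so that $h^2=\cvar_{\alpha'}(Z)$. As $\gamma\le\gamma'$,
$$(|u_b^Tv|-h)_+^2\le(\gamma/\gamma')(\sqrt Z-h)_+^2\le(\gamma/\gamma')(Z-h^2)_+.$$
Under the training distribution, $F_Z^{-1}(t)\le h^2$ for $t\le1-\alpha'$.
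Hence $\BE[(Z-h^2)_+]\le\int_{1-\alpha'}^1F_Z^{-1}(t)\,\dd t=\alpha'h^2$.
Passing to $\BQ$ costs a factor of at most $1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
\emph{The grid.}
The path is ordered by $\eta$.
For $s\preceq s'$, \eqref{eq:inflation} gives $L_s\le L_{s'}\le(\eta'/\eta)L_s$.
Thus $R$ and $\varphi$ are continuous and nondecreasing along the path, and the points in Section~\ref{sec:light-construction} exist by compactness.
We have $\varphi(s_{j+1})\ge\varphi(s'_{j+1})\ge q\varphi(s_j)$, so the construction stops after at most $\log\Gamma/\log q$ steps.
For $j\ge1$, the point $s'_{j+1}$ comes strictly after $s_j$, so $R(s'_{j+1})>\rho R(s_j')$. Therefore
\begin{equation}\label{eq:growth}
R_j\ge R(s_j')\ge\rho^{j-1}R_0\qquad\text{for } j\ge1.
\end{equation}
Fix $s\in S$. We claim that there is an index $m$ with
\begin{equation}\label{eq:cover}
L_s(b_m)\le qR(s),\qquad R_m\le\rho R(s),\qquad s\preceq s_j\ \text{ for all } j>m.
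\end{equation}
Let $i$ be the last index with $s_i\preceq s$.
If $\varphi(s)<q\varphi(s_i)$, take $m=i$, since $L_s(b_i)\le(\eta/\eta_i)R_i=R(s)\varphi(s)/\varphi(s_i)$.
Otherwise $s'_{i+1}\preceq s\preceq s_{i+1}$. Then take $m=i+1$, since $L_s(b_m)\le R_m\le\rho R(s'_m)\le\rho R(s)$.
For $s=s_0$, this gives $m=0$.

\emph{Later intervals.}
Let $v$ be admissible for $s$ and write $u_j=u_{b_j}$.
Since $Y-b_j^TX=u_j^Tv+u_j^T\xi$,
$$
\dist(Y,I_j)^2\le2\big(|u_j^Tv|-h_{s_j}(b_j)\big)_+^2+2\big(|u_j^T\xi|-a_j\sigma(b_j)\big)_+^2.
$$
Both $h_{s_j}^2(b_j)$ and $\sigma^2(b_j)$ are at most $R_j$.
For $j>m$, Lemma~\ref{lem:shift} and \eqref{eq:overshoot} therefore give
\begin{equation}\label{eq:miss}
\BE\big[\dist(Y,I_j)^2\big]\le2R(s)\frac{\varphi(s)}{\varphi(s_j)}+\frac{8K^2R_0}{qj^2}.
\end{equation}

\emph{The first point.}
For $s=s_0$, we have $\varphi(s_0)/\varphi(s_j)\le q^{-j}$.
Lemma~\ref{lem:clip} with $m=0$ and \eqref{eq:miss} yield
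$$
\BE[(Y-f(X))^2]\le R_0+\Big(\frac2{q-1}+\frac{14K^2}q\Big)R_0\le\Big(1+\frac{18K^2}{q}\Big)R_0=(1+\varepsilon)R_0.
$$
This calculation uses the joint law of $v$ and $\xi$ only through $\BE[\xi v^T]=0$.
For $s_0=(1,1)$, it thus applies to the training distribution, where $R_0$ is the error of least squares.

\emph{General points.}
For $j>m$, we have $\varphi(s)/\varphi(s_j)\le q^{-(j-m-1)}$, so the terms \eqref{eq:miss} sum to at most $5R(s)$.
Set $w_0=0$. We have $\sup_{z\in I_m}|z-Y|=w_m+|Y-b_m^TX|$ and $\BE[(Y-b_m^TX)^2]\le L_s(b_m)$.
Lemma~\ref{lem:clip}, \eqref{eq:cover}, and the inequality $(w+r)^2\le\rho w^2+\rho r^2/(\rho-1)$ give
$$
\BE[(Y-f(X))^2]\le\rho w_m^2+\Big(\frac{\rho q}{\rho-1}+5\Big)R(s).
$$
This suffices if $m=0$.
Otherwise, Cauchy--Schwarz gives $w_m^2\le(1+a_m^2)R_m\le\rho(1+a_m^2)R(s)$.
Let $x=\log(R(s)/R_0)\ge0$.
By \eqref{eq:growth} and \eqref{eq:cover}, $m\le2+x/\log\rho$. Hence
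$$
1+a_m^2\le1+2K^2\big(x+\log(q\rho)+2\log(2+x/\log\rho)\big)\le2\rho K^2x+C',
$$
where $C'$ depends only on $\varepsilon$ and $K$.
The coefficient of $xR(s)$ in the resulting bound is $2\rho^3K^2\le(2+\varepsilon)K^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Let $\delta=(\lambda,\lambda)/\sqrt{\gamma_1}$ with probability $\alpha_1$ and $\delta=0$ otherwise.
Let $\xi=(Z,0)$ with $Z\sim\CN(0,1)$. Then
$$L_{s_1}(b)=b^2+\lambda^2(1-b)^2,\qquad L_{s_0}(b)=b^2+\lambda^2(1-b)^2/\Gamma,$$
so $R(s_1)\le1$ and $R(s_0)\le\lambda^2/\Gamma$.

For (ii), take $\lambda^2=\Gamma/8$, which gives $R(s_0)=1/9$.
If $L_{s_0}(b)\le2/9$, then $b\le1/2$ and $L_{s_1}(b)\ge\Gamma/32$.

For (i), both criteria satisfy $\CR_{s_1}(f)\ge r_f(\lambda,\lambda)$.
Moreover, $\CR_{s_0}(f)\ge r_f(\theta,\theta)/2$ for some $\theta\in[0,\lambda\sqrt{2/\Gamma}]$.
Indeed, $\theta=0$ works if $\CR=W$ or $\alpha_1\le1/2$.
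In the remaining case, $\gamma_1/\gamma_0=\Gamma\alpha_1/\alpha_0\ge\Gamma/2$ and $\theta=\lambda\sqrt{\gamma_0/\gamma_1}$ works.

For large $\Gamma$, put $z=(\log\Gamma)^{1/4}$ and $\lambda=\sqrt{2\log\Gamma}-2z$.
On $F=\{X\le\lambda+z\}$, the likelihood ratio of $\CN(\lambda,1)$ to $\CN(\theta,1)$ is at most $M=e^{(\lambda+z)^2/2}$.
If both risk ratios are at most $\Lambda$, then \eqref{eq:twopoint} gives
$$
\lambda\big(1-\sqrt{2/\Gamma}\big)\sqrt{\BP(Z\le z)}\le\sqrt\Lambda\,\big(1+\sqrt{2M\lambda^2/\Gamma}\big).
$$
Here $M\lambda^2/\Gamma=\lambda^2\exp(-\sqrt2z^3+z^2/2)\to0$ and $\lambda^2/\log\Gamma\to2$, which proves the claim.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:estimated} and Corollary \ref{cor:nonlinear}}
\begin{proof}[Proof of Proposition~\ref{prop:estimated}]
Apply $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ to pass from $u_b^T\hat\delta_e$ to $u_b^T\delta_e$ and back. This gives
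$$
\sigma^2\le\bar\sigma^2\le(1+\varepsilon)^2\sigma^2,\qquad h_s^2\le\bar h_s^2\le(1+\varepsilon)^2\big(h_s^2+3\gamma\beta\sigma^2/\varepsilon\big).
$$
Hence $\bar L_s=\bar\sigma^2+\bar h_s^2$ satisfies $L_s\le\bar L_s\le(1+\varepsilon)^3L_s$.
It is a squared seminorm of $u_b$, so its minimum $\bar R(s)$ is attained.
The functions $\bar h_s^2$ satisfy \eqref{eq:inflation}, so \eqref{eq:growth} and \eqref{eq:cover} hold for $\bar L$ and $\bar R$.
Replacing $h_{s_j}$ and $\sigma$ by larger values only widens the intervals, so \eqref{eq:miss} holds for $\bar R$ as well.
The proof of Theorem~\ref{thm:light} now gives its bounds with $\bar R$ in place of $R$.
It remains to use $R\le\bar R\le(1+\varepsilon)^3R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Follow the proof of Theorem~\ref{thm:light} on the path $[\alpha_0,1]\times\{1\}$.
Draw $e$ from some $\BQ\in\CQ_\alpha$ and then $(X,Y)$ from environment $e$.
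Replace $u_b^Tv$ by $\mu_e(g)$ and $u_b^T\xi$ by $N_g$.
Inequality \eqref{eq:inflation} and Lemma~\ref{lem:shift} use only properties of the CVaR, and \eqref{eq:overshoot} holds conditionally on $e$.
So \eqref{eq:growth}, \eqref{eq:cover}, and \eqref{eq:miss} remain valid.
Taking $a=0$ in \eqref{eq:overshoot} shows that the risk of the $m$-th fit is at most $4K^2$ times its objective value at level $\alpha$.
This changes only $C_{\varepsilon,K}$.
At $\alpha=1$ the risk equals the objective value, so the first bound is unchanged.
Finally, $R(\alpha)\le R(1)/\alpha$.
\end{proof}

\end{document}
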